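# A short proof for uniform confidence bands between estimated change points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastian, Basu and Dette (2025) construct simultaneous bootstrap confidence bands for the mean curves that follow the relevant changes of a functional time series. We give a direct proof of their coverage theorem. The segment means and their bootstrap replicates are treated as coordinates of one weighted sum of the errors, so that no sequential invariance principle is needed. The required properties of the change point estimators follow from the same moment inequality as the limit theorem. The proof applies to every block length $L\to\infty$ with $L/n\to0$, and it improves the lower bound for the coverage from $1-\alpha-\beta$ to $1-\alpha$.

## 1 Introduction

The strides of a runner form a functional time series whose mean changes as fatigue sets in. Bastian et al. (2024) locate these changes and select those exceeding a threshold. Bastian et al. (2025) add confidence bands for the resulting phases. The proof sketched for their Theorem 1 rests on four results: the consistency theorems for segmentation and selection in Bastian et al. (2024, Theorems 4.1 and 4.2), and the invariance principles for partial sums and their bootstrap in Dette et al. (2020, Theorems 2.2 and 4.3).

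In this note we prove the theorem without any of the four. Apart from standard facts on weak convergence, we use only Ibragimov's covariance inequality, Burkholder's inequality and the basic chaining bound.

**Summary of approach** We observe $C[0,1]$-valued random variables
$$X_j=\mu_i+\epsilon_j,\qquad j\in S_i=(k_i,k_{i+1}],\quad i=0,\dots,m,$$
with centred stationary errors. Here $k_0=0$, $k_{m+1}=n$ and $k_i/n\to s_i$, where $0=s_0<\dots<s_{m+1}=1$. Consecutive means are different, and we write $n_i=|S_i|$. For a threshold $\Delta>0$, the bands should cover all $\mu_i$ with index in
$$I=\{0\}\cup\{1\le i\le m:\ \|\mu_i-\mu_{i-1}\|_\infty>\Delta\}.$$

The proof is built on three observations.

1. Only $o_{\mathbb P}(\sqrt n)$ observations are assigned to a wrong segment. Their effect can be bounded term by term.
2. Given the *multipliers*, a bootstrap replicate is a sum of the errors with fixed weights, just like a segment mean. One central limit theorem covers both.
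3. Selecting too many segments only widens the bands. The level $\beta$ of the selection step therefore plays no role.

Several ingredients are known. Multipliers act as weights on the observations in the dependent wild bootstrap of Shao (2010). Heinrichs and Rodríguez (2026) use this view to prove tightness of a block multiplier bootstrap in Banach spaces. Scalar relatives of our Lemma 2 appear in Peligrad and Utev (1997) and Bücher and Kojadinovic (2016). The reduction to two replicates goes back to Hoeffding (1952); see Bücher and Kojadinovic (2019).

## 2 Confidence bands for the segment means

Let $\hat k_1<\dots<\hat k_{\hat m}$ be estimated change points, with segments $\hat S_i$ of sizes $\hat n_i$, and let $\hat I$ be an estimate of $I$. Let $\hat\sigma^2$ estimate the long run variance $\sigma^2(t)=\Gamma(t,t)$, where
$$\Gamma(s,t)=\sum_{h\in\mathbb Z}\gamma_h(s,t),\qquad \gamma_h(s,t)=\mathbb E[\epsilon_j(s)\epsilon_{j+h}(t)].$$
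For a sequence $y_1,\dots,y_n$, extended by zero, put $B_j(y)=L^{-1/2}\sum_{l=0}^{L-1}y_{j+l}$.

**Algorithm 1** (Bastian et al., 2025).

1. Compute $\hat\mu_i=\hat n_i^{-1}\sum_{j\in\hat S_i}X_j$ and the residuals $Y_j=X_j-\hat\mu_i$, $j\in\hat S_i$.
2. Draw independent standard normal variables $\nu_j^{(r)}$, independently of the data. For $r=1,\dots,R$ compute
$$\hat\mu_i^{*(r)}=\hat n_i^{-1}\sum_{j\in\hat S_i}\nu_j^{(r)}B_j(Y),\qquad T_n^{*(r)}=\max_{i\in\hat I}\sqrt{\hat n_i}\,\|\hat\mu_i^{*(r)}/\hat\sigma\|_\infty .$$
3. Let $\hat q^*_{1-\alpha}$ be the $\lceil(1-\alpha)R\rceil$-th smallest of the $T_n^{*(r)}$. Return
$$\hat\mu_i^\pm=\hat\mu_i\pm\hat\sigma\,\hat q^*_{1-\alpha}/\sqrt{\hat n_i},\qquad i\in\hat I.$$

The errors satisfy Conditions (A1)–(A4) of Dette and Kokot (2022), of which we need only the following part. Here $\rho$ is a metric on $[0,1]$, $\rho_{\max}$ is the associated maximum metric on $[0,1]^2$, $D$ denotes packing numbers, and $J\ge2$ is an even integer. Constants $C$ do not depend on $n$.

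- **(A1)** $\int_0^\tau D(u,\rho_{\max})^{1/J}\,du<\infty$ for some $\tau>0$.
- **(A2)** $\mathbb E\|\epsilon_j\|_\infty^4\le C$.
- **(A3)** $|\epsilon_j(s)-\epsilon_j(t)|\le M\rho(s,t)$ for a random variable $M$ with $\mathbb E(\|\epsilon_j\|_\infty M)^J\le C$.
- **(A4)** The $\varphi$-mixing coefficients satisfy $\sum_h\varphi(h)^{1/2}<\infty$.

The errors may form a triangular array with stationary rows and common autocovariances $\gamma_h$. In that case $\varphi$ is the supremum over the rows.

The preliminary estimators enter through two properties.

- **(P1)** $\mathbb P(\hat m=m)\to1$ and $\max_i|\hat k_i-k_i|=o_{\mathbb P}(\sqrt n)$.
- **(P2)** $\mathbb P(I\subset\hat I)\to1$. If no jump has size exactly $\Delta$, then $\mathbb P(\hat I=I)\to1$.

In Section 3 we derive both from (A1)–(A4) for the algorithms of Bastian et al. (2024).

**Theorem 1.** *Assume (A1)–(A4), $\sigma^2(t)>0$ for all $t$, and $\|\hat\sigma^2-\sigma^2\|_\infty=o_{\mathbb P}(1)$. Let $\alpha,\beta\in(0,1)$, $L\to\infty$, $L/n\to0$ and $R\to\infty$. Let $\hat k_i$ and $\hat I$ be the estimators of Section 3, with $\hat I$ computed at level $\beta$, or any other estimators satisfying (P1) and (P2). Then the event*
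$$\mathcal C_n=\bigcap_{i\in I}\big\{\hat\mu_i^-(t)\le\mu_i(t)\le\hat\mu_i^+(t)\text{ for all }t\in[0,1]\big\}$$
*satisfies*
$$\liminf_{n\to\infty}\mathbb P(\mathcal C_n)\ge1-\alpha>1-\alpha-\beta .$$
*If $\|\mu_i-\mu_{i-1}\|_\infty\ne\Delta$ for $1\le i\le m$, then $\mathbb P(\mathcal C_n)\to1-\alpha$.*

A band that is not returned counts as a failure. Bastian et al. (2025) leave the growth of $L$ and $R$ implicit. Their theorem and algorithm use the $(1-\alpha)$-quantile, while their displayed band has the index $1-\alpha/2$. Applying Theorem 1 with $\alpha/2$ shows that the lower bound holds for both choices and that the limit $1-\alpha$ requires the first.

We record two consequences of the assumptions. Write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ for real random variables, and set $p=2J$ and $d=\rho^{1/2}$. Then
$$\|\epsilon_j(s)-\epsilon_j(t)\|_p\le Cd(s,t),\qquad\int_0^1D(u,d)^{1/p}\,du<\infty.\tag{1}$$
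The first bound follows from $|\epsilon_j(s)-\epsilon_j(t)|^2\le2\|\epsilon_j\|_\infty M\rho(s,t)$. For the second, (A1) and monotonicity give $D(u,\rho)^2\le D(u,\rho_{\max})\le Cu^{-J}$ on $(0,1]$, so that $D(u,d)^{1/p}\le Cu^{-1/2}$.

Next, let $Z'$ be a function of the errors up to time $j$, and $Z$ a function of those from time $j+h$ on. For $q\ge2$ and $1/q+1/q'=1$, Ibragimov's inequality (Yoshihara, 1978, Lemma A) gives
$$|\operatorname{Cov}(Z',Z)|\le2\varphi(h)^{1/q'}\|Z'\|_{q'}\|Z\|_q\le2\varphi(h)^{1/2}\|Z'\|_{q'}\|Z\|_q,\tag{2}$$
where $\varphi(0)=1$. Hence $\sum_h\|\gamma_h\|_\infty<\infty$, $\sigma$ is continuous and bounded away from zero, and $|\Gamma(s,t)-\Gamma(t,t)|\le Cd(s,t)$.

*Proof of Theorem 1.* We use Lemmas 1 and 2, which are proved below. Remainder terms are measured in the supremum norm.

**Step 1: passing to the true segments.** By (P1) there is a deterministic set $\Lambda_n$ of $o(\sqrt n)$ indices such that, with probability tending to one, $\hat m=m$ and $\hat S_i\triangle S_i\subset\Lambda_n$ for all $i$. We work on this event. Then $\hat n_i/n_i\to1$ and
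$$\hat n_i(\hat\mu_i-\mu_i)=\sum_{j\in S_i}\epsilon_j+o_{\mathbb P}(\sqrt n),\tag{3}$$
since the remainder is at most $\sum_{j\in\Lambda_n}(C+\|\epsilon_j\|_\infty)$. In particular, $\hat\mu_i-\mu_i=O_{\mathbb P}(n^{-1/2})$ by Lemma 1.

For index sets $A,A'$ determined by the data,
$$\mathbb E\Big[\Big(\sum_{j\in A'}\nu_jB_j(1_A)\Big)^2\,\Big|\,X\Big]\le\max_jB_j(1_A)\sum_jB_j(1_A)\le|A|\min(|A|,L).\tag{4}$$
Insert $Y=\epsilon+\sum_{a,b}(\mu_a-\hat\mu_b)1_{S_a\cap\hat S_b}$ into $\hat n_i\hat\mu_i^*$. By (4), a term with $a=b$ contributes $O_{\mathbb P}(n^{-1/2}\sqrt{nL})$, and a term with $a\ne b$ contributes $O_{\mathbb P}(|\Lambda_n|)$. Both are $o_{\mathbb P}(\sqrt n)$. Therefore
$$\hat n_i\hat\mu_i^*=\sum_{j\in\hat S_i}\nu_jB_j(\epsilon)+o_{\mathbb P}(\sqrt n)=\sum_{j\in S_i}\nu_jB_j(\epsilon)+o_{\mathbb P}(\sqrt n).\tag{5}$$
The second equality holds because $\mathbb E\sum_{j\in\Lambda_n}|\nu_j|\,\|B_j(\epsilon)\|_\infty\le C|\Lambda_n|$ by Lemma 1.

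**Step 2: one weighted sum.** The leading terms in (3) and (5) have the form $\sum_{j=1}^nV_{ij}^{(r)}\epsilon_j$, where
$$V_{ij}^{(0)}=1_{S_i}(j),\qquad V_{ij}^{(r)}=L^{-1/2}\sum_{l\in S_i\cap(j-L,j]}\nu_l^{(r)}\quad(r\ge1).$$
Let $w_j$ be the vector with coordinates $\sqrt{n/n_i}\,V_{ij}^{(r)}$ for $0\le i\le m$ and $r=0,1,2$. Its fourth moments are bounded.

Fix $h$. For all but $O(L)$ indices $j\in S_i$, the matrix $\mathbb Ew_jw_{j+h}^\top$ is diagonal. Its three entries belonging to $i$ are $n/n_i$ times $1$, $1-|h|/L$ and $1-|h|/L$, and its other entries vanish. So the expectation of $n^{-1}\sum_jw_jw_{j+h}^\top$ tends to the identity matrix. The summands are $(L+|h|)$-dependent, so each entry has variance $O(L/n)$. Thus Lemma 2 applies.

Put $T_n^{(0)}=\max_{i\in I}\sqrt{\hat n_i}\,\|(\hat\mu_i-\mu_i)/\hat\sigma\|_\infty$. For $r\ge1$, define $T_n^{(r)}$ like $T_n^{*(r)}$ but with $I$ in place of $\hat I$. Lemma 2, Slutsky's lemma and the continuous mapping theorem show that $(T_n^{(0)},T_n^{(1)},T_n^{(2)})$ converges in distribution to three independent copies of
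$$T=\max_{i\in I}\|G_i/\sigma\|_\infty,$$
where the $G_i$ are independent centred Gaussian processes with covariance $\Gamma$.

The distribution function $F$ of $T$ is continuous, by a classical argument (cf. Ylvisaker, 1968). Cover $[0,1]$ by finitely many $d$-balls so small that $\Gamma(s,t)\ge\sigma^2(t)/2$ for all $s$ in a ball with centre $t$. On such a ball, Gaussian regression gives $G_i/\sigma=G_i(t)f+G'$, where $f$ is deterministic, $\inf f>0$, and $G'$ is independent of $G_i(t)$. Given $G'$, the supremum over the ball is strictly increasing in $G_i(t)$, so it has no atoms. The same holds for $-G_i$, and $T$ is the maximum of finitely many such suprema.

**Step 3: coverage.** Let $\hat F(x)=R^{-1}\#\{1\le r\le R:T_n^{(r)}<x\}$. By Step 2 and exchangeability of the replicates, $\mathbb E\hat F(x)\to F(x)$ and $\mathbb E\hat F(x)^2\to F(x)^2$. Since $\hat F$ is monotone and $F$ is continuous, $\sup_x|\hat F(x)-F(x)|=o_{\mathbb P}(1)$. Hence $\hat F(T_n^{(0)})$ converges in distribution to the uniform variable $F(T)$. If $\tilde q$ is the $\lceil(1-\alpha)R\rceil$-th smallest of $T_n^{(1)},\dots,T_n^{(R)}$, it follows that
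$$\mathbb P(T_n^{(0)}\le\tilde q)=\mathbb P\big(\hat F(T_n^{(0)})<1-\alpha\big)\to1-\alpha.$$
When $I\subset\hat I$ and $\inf\hat\sigma>0$, the event $\mathcal C_n$ is $\{T_n^{(0)}\le\hat q^*_{1-\alpha}\}$. In this case $\hat q^*_{1-\alpha}\ge\tilde q$, with equality if $\hat I=I$. Both assertions now follow from (P2). $\square$

It remains to prove the two lemmas. The first uses the martingale decomposition of McLeish (1975), and the second uses Bernstein's blocks. For vectors, $|\cdot|$ is the Euclidean norm.

**Lemma 1.** *Assume (A1)–(A4).*

*(a) If each $Z_j$ is a centred real function of $\epsilon_j$ and $2\le q\le p$, then*
$$\Big\|\max_k\Big|\sum_{j\le k}Z_j\Big|\Big\|_q\le C\Big(\sum_j\|Z_j\|_q^2\Big)^{1/2}.$$

*(b) There is a function $\omega$ with $\omega(0+)=0$ such that, for all $n$ and $a\in\mathbb R^n$, the sums $W_k=\sum_{j\le k}a_j\epsilon_j$ satisfy*
$$\mathbb E\max_k\|W_k\|_\infty^4\le C|a|^4,\qquad\mathbb E\sup_{d(s,t)\le\delta}|W_n(s)-W_n(t)|\le\omega(\delta)|a|.$$

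*Proof.* (a) For martingale differences the bound follows from the inequalities of Doob, Burkholder and Minkowski. Let $\mathbb E_j$ denote expectation given $\epsilon_1,\dots,\epsilon_j$, with $\mathbb E_j=\mathbb E$ for $j\le0$, and write
$$Z_j=\sum_{h\ge0}(\mathbb E_{j-h}-\mathbb E_{j-h-1})Z_j .$$
For fixed $h$ the summands are martingale differences in $j$. By (2) and duality, their $q$-norms are at most $4\varphi(h)^{1/2}\|Z_j\|_q$. Sum over $h$ using (A4).

(b) The chaining bound (van der Vaart and Wellner, 1996, Theorem 2.2.4) states that a separable process with $\|Z(s)-Z(t)\|_p\le Cd(s,t)$ satisfies, for all $\delta,\eta>0$,
$$\Big\|\sup_{d(s,t)\le\delta}|Z(s)-Z(t)|\Big\|_p\le C'\Big(\int_0^\eta D(u,d)^{1/p}\,du+\delta D(\eta,d)^{2/p}\Big),$$
where $C'$ depends only on $C$ and $p$. Let $|a|=1$. The processes $W_n(t)$ and $\max_k|W_k(t)|$ have $d$-continuous paths, and they satisfy the increment condition by (a) and (1). For the first process, choose $\eta$ and then $\delta$ small to obtain $\omega$. For the second, take $\delta=\eta$ equal to the diameter, and bound the value at $t=0$ by (a) with $q=4$. $\square$

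**Lemma 2.** *Assume (A1)–(A4). For each $n$ let $w_1,\dots,w_n$ be random vectors in $\mathbb R^K$, independent of the errors, and set $w_j=0$ for all other $j$. Suppose that $\mathbb E|w_j|^4\le C$ and that $n^{-1}\sum_jw_jw_{j+h}^\top$ tends to the identity in probability for each $h$. Then $n^{-1/2}\sum_jw_j\epsilon_j$ converges weakly in $\ell^\infty([0,1])^K$ to $K$ independent centred Gaussian processes with covariance $\Gamma$ and $d$-continuous paths.*

*Proof.* Lemma 1(b), applied conditionally on $w$, gives asymptotic equicontinuity. It therefore suffices to identify the finite-dimensional limits (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7).

Fix finitely many points $t_u$ and vectors $c_u$, and put $Z_j=n^{-1/2}\sum_uc_u^\top w_j\,\epsilon_j(t_u)$. A subscript $w$ denotes conditioning on the weights. The $\gamma_h$ are summable, and the matrices in the next display have bounded first moments. Hence, in probability,
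$$\operatorname{Var}_w\sum_jZ_j=\sum_{h,u,u'}\gamma_h(t_u,t_{u'})\,c_u^\top\Big(\frac1n\sum_jw_jw_{j+h}^\top\Big)c_{u'}\to v:=\sum_{u,u'}\Gamma(t_u,t_{u'})\,c_u^\top c_{u'}.$$
Moreover, Lemma 1(a) gives $\|\sum_{j\in A}Z_j\|_4\le C(|A|/n)^{1/2}$ for every index set $A$.

Split $\{1,\dots,n\}$ into $N=O(n^{1/4})$ blocks of length at most $\lceil n^{3/4}\rceil$, separated by gaps of length $g=\lceil n^{1/2}\rceil$. The block sums $Q_k$ satisfy $\|Q_k\|_4=O(n^{-1/8})$, and so does the sum over all gaps. By (A4) and monotonicity, $\varphi(g)^{1/2}=O(n^{-1/2})$. By (2), the conditional covariances between different blocks have total absolute expectation $O(N^2n^{-1/2}n^{-1/4})=o(1)$. Thus $\sum_k\operatorname{Var}_wQ_k\to v$ in probability.

Now factor the characteristic function, one block at a time, using (2). A Taylor expansion of each factor gives
$$\Big|\mathbb E_we^{\mathrm i\sum_kQ_k}-e^{-\frac12\sum_k\operatorname{Var}_wQ_k}\Big|\le CN\varphi(g)^{1/2}+C\sum_k\mathbb E_w|Q_k|^3.$$
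The right side has expectation $O(n^{-1/8})$. Hence $\mathbb Ee^{\mathrm i\sum_jZ_j}\to e^{-v/2}$. $\square$

## 3 Application to the change point estimators

We now verify (P1) and (P2) under (A1)–(A4). Write $\bar X_{l,k}$ and $\bar\epsilon_{l,k}$ for averages over $(l,k]$. The CUSUM process is
$$U_{l,r}(k)=\sum_{l<j\le k}X_j-\frac{k-l}{r-l}\sum_{l<j\le r}X_j=\frac{(k-l)(r-k)}{r-l}\,(\bar X_{l,k}-\bar X_{k,r}).$$
By Lemma 1(b),
$$\max_{l<k<r}\|U_{l,r}(k)-\mathbb EU_{l,r}(k)\|_\infty=O_{\mathbb P}(\sqrt n).\tag{6}$$

### 3.1 I: Binary segmentation

Let $\|\cdot\|$ be the norm of $L^2[0,1]$. On an interval $(l,r]$, put $v(k)=\sqrt{(k-l)(r-k)}$, and let $\hat k$ maximize $\|U_{l,r}(k)\|/v(k)$ over $l<k<r$, with maximal value $c$. If $c\sqrt{r-l}>\xi_n$, the algorithm records $\hat k$ and continues on $(l,\hat k]$ and $(\hat k,r]$. Otherwise it stops. It starts on $(0,n]$, and the threshold satisfies
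$$(\log n)^{1/4}/\xi_n\to0,\qquad\xi_n/\sqrt n\to0\qquad\text{in probability}.$$

This covers the thresholds of order $\sqrt{\log n}$ that Bastian et al. (2024) adopt from Rice and Zhang (2022). Such thresholds refer to the standardized CUSUM used here. Display (2.3) in the arXiv version of Bastian et al. (2024) shows $U_{l,r}/(r-l)$ instead, which is bounded in probability and so cannot be compared with a divergent threshold.

It is well known that the noise-free CUSUM peaks at a change point (Venkatraman, 1992). We obtain the sample version directly from the concavity of $v$.

**Lemma 3.** *We have $\mathbb P(\hat m=m)\to1$ and $\hat k_i-k_i=O_{\mathbb P}(1)$. In particular, (P1) holds.*

*Proof.* Apply Lemma 1(b) to each dyadic range of $u$ and sum. For deterministic $x$ this gives
$$\mathbb E\max_{u\ge K}\|\bar\epsilon_{x,x+u}\|^4\le CK^{-2},\qquad\mathbb E\max_{u\ge1}u^2\|\bar\epsilon_{x,x+u}\|^4\le C\log n.\tag{7}$$
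The same holds for $\bar\epsilon_{x-u,x}$, since a backward sum is a difference of two forward sums.

Consider a call on $(l,r]$, where $l-k_a$ and $r-k_b$ are fixed integers and $a<b$. We show that, with probability tending to one, the call stops if $b=a+1$ and splits if $b>a+1$, and that in the latter case $\min_{a<i<b}|\hat k-k_i|=O_{\mathbb P}(1)$. An integer offset of order $O_{\mathbb P}(1)$ lies in a fixed finite set with probability arbitrarily close to one, so the lemma then follows by induction on $b-a$.

If $b=a+1$, all but $O(1)$ observations have mean $\mu_a$. By (7),
$$c\sqrt{r-l}\le\max_k\big(\sqrt{k-l}\,\|\bar X_{l,k}-\mu_a\|+\sqrt{r-k}\,\|\bar X_{k,r}-\mu_a\|\big)=O_{\mathbb P}((\log n)^{1/4}),$$
and the call stops.

Let $b>a+1$. The function $\mathbb EU_{l,r}$ is affine on two adjacent stretches with lengths of order $n$, and the slopes differ by $\mu_{a+1}-\mu_a\ne0$. By (6) and $v\le n$, there is $c_0>0$ with $\mathbb P(c\ge c_0)\to1$, so the call splits. For $k$ at a fixed distance from $l$ or $r$, we have $\|U_{l,r}(k)\|/v(k)=O_{\mathbb P}(n^{-1/2})$. Hence the distance from $\hat k$ to $\{l,r\}$ tends to infinity in probability.

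Partition $[l,r]$ at the true change points, and suppose that $\hat k$ lies strictly between consecutive partition points $x<y$. Write $\hat k=\lambda x+(1-\lambda)y$. Then
$$U_{l,r}(\hat k)=\lambda U_{l,r}(x)+(1-\lambda)U_{l,r}(y)+U_{x,y}(\hat k).$$
We have $\|U_{l,r}\|\le cv$, with equality at $\hat k$, and $v''\le-2/n$. Therefore
$$\|U_{x,y}(\hat k)\|\ge c\big[v(\hat k)-\lambda v(x)-(1-\lambda)v(y)\big]\ge c\,(\hat k-x)(y-\hat k)/n.$$
The mean is constant on $(x,y]$, so this says that
$$\|\bar\epsilon_{x,\hat k}-\bar\epsilon_{\hat k,y}\|\ge c\,(y-x)/n.$$
For each of the finitely many pairs $(x,y)$, either $y-x$ is bounded or $(y-x)/n$ is bounded away from zero. In the second case the first bound in (7) forces $\min(\hat k-x,y-\hat k)=O_{\mathbb P}(1)$. So $\hat k$ is within $O_{\mathbb P}(1)$ of a partition point. Since $\hat k$ is far from $l$ and $r$, this point is some $k_i$ with $a<i<b$. $\square$

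### 3.2 II: Selection of the relevant changes

Put $N_i=\hat n_{i-1}+\hat n_i$ and $\hat h_i=\hat n_{i-1}/N_i$. Algorithm 2 of Bastian et al. (2024) yields $\hat I=\{0\}\cup\{i:\hat T_{n,i}>\hat c\}$, where
$$\hat T_{n,i}=\sqrt{N_i}\Big(N_i^{-1}\max_k\|U_{\hat k_{i-1},\hat k_{i+1}}(k)\|_\infty-\hat h_i(1-\hat h_i)\Delta\Big).$$
The critical value $\hat c$ is the empirical $(1-\beta)$-quantile of bootstrap replicates. Each replicate is a supremum of values $\pm H_i(t)$ over a nonempty, estimated set of signs, indices and points, where
$$H_i=N_i^{-1/2}\Big((1-\hat h_i)\sum_{j\in\hat S_{i-1}}\nu_jB_j(\tilde Y)-\hat h_i\sum_{j\in\hat S_i}\nu_jB_j(\tilde Y)\Big).$$
Here $\tilde Y_j=X_j-\hat\mu_{i-1}$ for $j\le\hat k_i$ and $\tilde Y_j=X_j-\hat\mu_i$ otherwise. The block length $L=o(n)$ may differ from that in Section 2.

The original formulas also contain endpoint and interpolation terms. Since $\max_j\|X_j\|_\infty=O_{\mathbb P}(n^{1/4})$, these change $\hat T_{n,i}$ and $H_i$ by $o_{\mathbb P}(\sqrt n)$, which does not affect the following argument.

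**Lemma 4.** *If (P1) holds, then $\hat I$ satisfies (P2) for every $\beta\in(0,1)$.*

*Proof.* By (P1) and (6),
$$N_i^{-1/2}\hat T_{n,i}\to h_i(1-h_i)\big(\|\mu_i-\mu_{i-1}\|_\infty-\Delta\big)$$
in probability, where $h_i=(s_i-s_{i-1})/(s_{i+1}-s_{i-1})\in(0,1)$. It therefore suffices to show that $\hat c=o_{\mathbb P}(\sqrt n)$.

The sequence $\tilde Y-\epsilon$ consists of at most $m+2$ constant pieces, with values of order $O_{\mathbb P}(1)$. By (4) it contributes $O_{\mathbb P}(\sqrt L)$ to $H_i$. By the second equality in (5) and Lemma 1(b), the errors contribute $O_{\mathbb P}(1)$. Hence $\max_i\|H_i\|_\infty=o_{\mathbb P}(\sqrt n)$.

If $|\hat c|>x$, then a fraction of at least $\min(\beta,1-\beta)$ of the replicates exceed $x$ in absolute value. For any number of replicates, Markov's inequality gives
$$\mathbb P(|\hat c|>x)\le\frac{\mathbb P(\max_i\|H_i\|_\infty>x)}{\min(\beta,1-\beta)}.$$
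Thus $\hat c=o_{\mathbb P}(\sqrt n)$. $\square$
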